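# A sharp order barrier for inverse-free iterative methods on matrices with complex spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, in exact arithmetic, the schemes $X_{n+1}=X_nP(AX_n)$, with a fixed real polynomial $P$ and $X_0=\alpha A^l$, for approximating the inverse and the Drazin inverse. Suppose that a scheme of order $p\ge2$ and degree $d=1+\deg P$ converges, for a suitable $\alpha$, whenever the nonzero eigenvalues of $A^{l+1}$ lie in the sector $|\arg x|\le\theta<\pi$. We show that $d\ge p^{\theta/(\pi-\theta)}$. For each fixed $\theta\in(\pi/2,\pi)$, we construct schemes that attain this bound up to a factor depending only on $\theta$. Together with a second construction, this shows that the largest angle $\theta^*(p,d)$ satisfies $\pi-\theta^*\sim\pi\log p/\log(pd)$ as $d\to\infty$, uniformly in $2\le p\le d$. The Heun-type family of Cordero, Rani and Torregrosa exceeds $\theta=90^\circ$ in its proven parameter range, which no hyperpower method does. No scheme of its degree and order can exceed $108^\circ$.

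## 1. Introduction

Generalized inverses appear in singular differential equations, Markov chains and least squares problems [1]. Iterations that approximate them using only matrix products are attractive, but their success depends on the initial approximation.

The first such method, $X_{n+1}=X_n(2I-AX_n)$, was given by Schulz in 1933 [2]. It is the case $p=2$ of the hyperpower method

$$X_{n+1}=X_n\sum_{j=0}^{p-1}(I-AX_n)^j .$$

Many later methods share the form

$$X_{n+1}=X_nP(AX_n),\qquad n\ge0,\tag{1}$$

where $P$ is a real polynomial. They are usually compared by their order $p$ and their efficiency index $p^{1/m}$, where $m$ is the number of matrix products per step. Recent progress in this direction can be found in [3].

For the Drazin inverse $A^D$, a standard initial approximation is

$$X_0=\alpha A^l,\qquad l\ge\operatorname{ind}(A),\tag{2}$$

which includes $X_0=\alpha I$ for the ordinary inverse. In 2004, Li and Wei [4] extended the Euler–Knopp and Newton methods for $A^D$ from real to complex spectra. For a hyperpower method, a successful $\alpha\in\mathbb C$ exists exactly when the nonzero eigenvalues of $A^{l+1}$ lie in an open half-plane whose boundary passes through the origin.

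In 2026, Cordero, Rani and Torregrosa [5] derived a Heun-type family $BR(\beta)$ of the form (1). Its residuals satisfy $E_{n+1}=r_\beta(E_n)$, where

$$r_\beta(z)=\frac{16\beta-25}{27}z^4+\frac{10}{27}z^5+\frac{86-32\beta}{81}z^6+\frac{40-16\beta}{729}(8z^7+z^8).\tag{3}$$

The order is four, and five for $\beta=25/16$. Their convergence results concern $\beta\in[25/16,5/2]$, where the coefficients in (3) are nonnegative, and their dynamical study is confined to the real line. We shall see that these members also converge on a sector wider than a half-plane. This raises the question of how wide the sector can be made, and at what cost.

Let $D(p,\theta)$ be the least degree $1+\deg P$ of a scheme of order at least $p$ that converges from (2), for some $\alpha$, whenever the nonzero eigenvalues of $A^{l+1}$ satisfy $|\arg x|\le\theta$. We prove that

$$p^{\theta/(\pi-\theta)}\le D(p,\theta)\le C_\theta\,p^{\theta/(\pi-\theta)},\qquad p\ge2,\quad \frac\pi2<\theta<\pi.\tag{4}$$

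The upper bound is attained with nonnegative residual coefficients, so the norm guarantee of [5] is retained. We also prove that the supremum $\theta^*(p,d)$ of the angles with $D(p,\theta)\le d$ satisfies

$$\pi-\theta^*(p,d)=(1+o(1))\frac{\pi\log p}{\log(pd)},\qquad d\to\infty,\tag{5}$$

uniformly in $2\le p\le d$. For a fixed order, the least number of products per step is $\Theta(1/(\pi-\theta))$ as $\theta\to\pi$. These statements concern (1)–(2). They do not restrict methods that change $P$ during the iteration or use $A^*$ in the initial approximation.

The lower bound adapts the method behind the Pommerenke–Levin–Yoccoz inequality, which relates the multiplier of a repelling point to the basins that reach it [6–8]. Our main contribution is the pair of constructions that match it. The opening of a basin at such a point also appears in branching processes, as the critical angle studied by Kutsenko [9]. Polynomial Julia sets can approximate prescribed shapes in the Hausdorff distance [10], but this does not control that opening. To our knowledge, (4) and (5) are new.

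## 2. Preliminaries on the schemes and their operators

**Definition 1 (Degree, order and multiplier).** The *operator* of (1) is $R(x)=xP(x)$, and its *residual polynomial* is $r(z)=1-R(1-z)$. The *degree* is $d=\deg R$. The *order* $p$ is the multiplicity of the zero of $r$ at $0$, and we always assume $p\ge2$. The *multiplier* is $\lambda=R'(0)=r'(1)$. The scheme is *positive* if $r$ has nonnegative coefficients.

Every real polynomial $r$ with $r(1)=1$ and a multiple zero at $0$ defines a scheme. For a positive scheme, $\|r(E)\|\le\|E\|^p$ in every submultiplicative norm with $\|E\|\le1$.

We write $R^n$ for the $n$-th iterate and $\mathcal B=\{x\in\mathbb C:R^n(x)\to1\}$. This basin is open and bounded, and $R^{-1}(\mathcal B)=\mathcal B$. On each compact subset of it, $|1-R^n|\le Ce^{-cp^n}$ for some $C,c>0$.

**Lemma 1.** *The sequence (1)–(2) converges to $A^D$ if and only if $\alpha x\in\mathcal B$ for every nonzero eigenvalue $x$ of $A^{l+1}$. In that case it converges with order at least $p$.*

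*Proof.* Write $A=Y\operatorname{diag}(M,N)Y^{-1}$, with $M$ nonsingular and $N$ nilpotent. Then $A^D=Y\operatorname{diag}(M^{-1},0)Y^{-1}$ [1]. By induction,

$$X_n=Y\operatorname{diag}\big(M^{-1}R^n(\alpha M^{l+1}),0\big)Y^{-1}.$$

Necessity follows by taking eigenvalues. Sufficiency follows from the holomorphic functional calculus, since $R^n\to1$ locally uniformly on $\mathcal B$. Finally, $E_n=AA^D-AX_n$ satisfies $E_{n+1}=r(E_n)$ and $A^D-X_n=A^DE_n$. ∎

**Definition 2 (Covered sector).** For $0<\theta<\pi$, let $S_\theta=\{x\ne0:|\arg x|\le\theta\}$. A scheme *covers* $S_\theta$ if, for every finite $F\subset S_\theta$, there is $\alpha\in\mathbb C$ with $\alpha F\subset\mathcal B$.

By Lemma 1, this is the property that defines $D(p,\theta)$. It allows $\alpha$ to depend on the whole spectrum. Our constructions will need only a bound on $\|A\|$.

**Definition 3 (Admissible direction).** A direction $\varphi$ is *admissible* if $te^{i\varphi}\in\mathcal B$ for all sufficiently small $t>0$.

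Besides Vitali's convergence theorem, we use the following classical results; see [11] for (a) and (b), and [12] for (d).

**Theorem 1 (Classical facts).**

(a) *(Poincaré.) If $|\lambda|>1$, then $R^n(u/\lambda^n)$ converges locally uniformly to an entire function $\Phi(u)=u+O(u^2)$ with $\Phi(\lambda u)=R(\Phi(u))$.*

(b) *(Leau–Fatou.) If $\lambda=\pm1$, every direction, with finitely many exceptions, is the axis of a small open sector at $0$ on which $R^n\to0$.*

(c) *(Phragmén–Lindelöf.) Let $f$ be holomorphic for $\operatorname{Re}v>0$ and continuous for $\operatorname{Re}v\ge0$. If $|f|\le M$ on the imaginary axis and $\log|f(v)|\le C(1+|v|^c)$ for some $0<c<1$, then $|f|\le M$ throughout.*

(d) *(Koebe.) If $f(z)=z+\cdots$ is univalent in the unit disc, its image contains the disc of radius $1/4$ about $0$, and*

$$\frac{1-|z|}{1+|z|}\le\left|\frac{zf'(z)}{f(z)}\right|\le\frac{1+|z|}{1-|z|}.$$

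*Moreover, $f(z)/z\to1$ as $z\to0$, uniformly over all such $f$.*

Section 3 constructs two families of schemes and proves their convergence. Section 4 obtains the lower bound from the dynamics at $x=0$ and deduces (4) and (5). Section 5 applies the results to the Heun-type family.

## 3. Proposed iterative schemes

### 3.1. A positive family for a fixed sector

Fix $\theta\in(\pi/2,\pi)$ and put

$$\psi=\theta-\frac\pi2,\qquad a=\frac{\pi}{2\psi}>1,\qquad b=\frac\pi\theta>1,\qquad\tau=\pi\tan\psi.$$

For $\delta>0$, consider the weight function

$$w(y)=y^{b-1}\exp\big(-y-\delta(y^a+y^{-a})\big),\qquad y>0.$$

For large $p$, define

$$L=\Big(\frac{\tau p^{a+1}}{\delta}\Big)^{1/a},\qquad d=\Big\lceil\Big(\frac{\tau L^a}{\delta}\Big)^{1/(a-1)}\Big\rceil,\qquad r(z)=\frac{\sum_{j=p}^{d}w(j/L)z^j}{\sum_{j=p}^{d}w(j/L)}.\tag{6}$$

This is a positive scheme of order $p$. Since $(a+1)/(a-1)=\theta/(\pi-\theta)$, its degree is $O(p^{\theta/(\pi-\theta)})$ for fixed $\theta$ and $\delta$.

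We will show that $r$ preserves the bounded, star-shaped domain

$$\Omega=\{0\}\cup\{z\neq0:|z|<e^{|\arg z|\tan\psi}\},\qquad \arg z\in(-\pi,\pi].$$

Its nonzero points are the numbers $e^{-s}$ with $s\ne0$, $|\arg s|<\theta$ and $|\operatorname{Im}s|\le\pi$. The model for $r(e^{-u/L})$ is $f_0(u)=(1+u)^{-b}$.

**Lemma 2.** *There is $\eta>0$, depending only on $\theta$, with the following properties.*

(i) *If $u\in S_\theta$, $|u|\ge1/2$ and $|z-f_0(u)|\le\eta$, then $z\in\Omega$.*

(ii) *Let $f$ be holomorphic for $|u|<1/2$ and real for real $u$, with $f(0)=1$ and $|f-f_0|\le\eta$. Then $f(u)\in\Omega$ for all $u\in S_\theta$ with $|u|<1/2$.*

*Proof.* If $0<\arg u\le\theta$, then

$$s=b\log(1+u)=b\int_0^1\frac{dt}{t+1/u}$$

has argument in $(0,\arg u)$, because the integrand does for $t>0$. Also, $|\operatorname{Im}s|<b\theta=\pi$. Positive $u$ give positive $s$, so by symmetry $f_0(S_\theta)\subset\Omega$. Hence, for every $t_0>0$, the set

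$$\{0\}\cup\{f_0(u):u\in S_\theta,\ |u|\ge t_0\}$$

is a compact subset of $\Omega$. For small $\eta$, this proves (i), and also (ii) for $|u|\ge t_0$.

It remains to treat a fixed neighborhood of $0$. For small $\eta$, the function $k(u)=\log(-\log f(u)/u)$ is holomorphic for $|u|\le1/4$ and real for real $u$. It is uniformly close to the corresponding function for $f_0$, whose derivative at $0$ is $-1/2$. Thus there is $t_0<1/4$, independent of $f$ and of small $\eta$, such that $-1\le\operatorname{Re}k'\le-1/4$ for $|u|\le t_0$.

Let $|u|\le t_0$ and $0<\arg u\le\theta$. Vertical integration gives $-\operatorname{Im}u\le\operatorname{Im}k(u)<0$. Since $\operatorname{Im}u<\arg u$, the number $s=-\log f(u)$ satisfies

$$0<\arg s=\arg u+\operatorname{Im}k(u)<\theta.$$

As $|s|<\pi$, we obtain $f(u)\in\Omega$. Negative arguments are symmetric, and $u>0$ gives $s>0$. ∎

**Theorem 2.** *Let $\theta\in(\pi/2,\pi)$. There are $\delta>0$ and $p_0$, depending only on $\theta$, such that for $p\ge p_0$ the basin of (6) contains $\{x\in S_\theta:|x|<1/(2L)\}$. Consequently, if the nonzero eigenvalues of $A^{l+1}$ lie in $S_\theta$, the scheme converges to $A^D$ from (2) for every $\alpha>0$ with $\alpha\|A\|^{l+1}<1/(2L)$.*

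*Proof.* **The Laplace transform of the weight.** Since $a>1$, the function

$$W(u)=\int_0^\infty w(y)e^{-uy}\,dy$$

is entire. For $|\arg y|\le\psi$ we have $\operatorname{Re}y^{\pm a}\ge0$, so $|w(y)|\le|y|^{b-1}e^{-\operatorname{Re}y}$. For $u>0$ we may therefore rotate the path to $y=te^{-i\psi}$, which gives

$$W(u)=e^{-ib\psi}\int_0^\infty t^{b-1}\exp\big(-(1+u)te^{-i\psi}\big)\,e^{i\delta(t^a-t^{-a})}\,dt.\tag{7}$$

By analytic continuation, (7) holds on the closed half-plane $H=\{\operatorname{Re}(ue^{-i\psi})\ge0\}$, which contains the upper half of $S_\theta$. On $H$,

$$|W(u)|\le\frac{\Gamma(b)}{\big(\cos\psi+\operatorname{Re}(ue^{-i\psi})\big)^b},\qquad W(u)\to0\ \text{ as }|u|\to\infty.\tag{8}$$

The limit is the Riemann–Lebesgue lemma for the Laplace transform of an integrable function.

As $\delta\to0$, dominated convergence in (7) shows that $W\to\Gamma(b)f_0$ uniformly on $H$. The same holds on the conjugate half-plane and, by the original integral, for $|u|\le1/2$. We fix $\delta$ so that

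$$|W/W(0)-f_0|\le\eta/2\quad\text{on }S_\theta\cup\{|u|\le1/2\}.\tag{9}$$

**Discretization.** Let $p\to\infty$. Then $L\to\infty$, $p/L\to0$ and $d/L\to\infty$. Consider the half-strip

$$G_L=\{u:\operatorname{Re}u\ge-\tau L,\ |\operatorname{Im}u|\le\pi L\}.$$

For every $u$, the function $w(y)e^{-uy}$, extended by zero to $y\le0$, is a Schwartz function. Poisson summation yields

$$\frac1L\sum_{j\ge1}w(j/L)e^{-ju/L}=\sum_{k\in\mathbb Z}W(u+2\pi ikL).$$

For $u\in G_L$ and $k\ge1$,

$$\operatorname{Re}\big((u+2\pi ikL)e^{-i\psi}\big)\ge2\pi L(k-1)\sin\psi.$$

By (8) and $b>1$, the terms with $k\ge2$ have sum $O(L^{-b})$. The term with $k=1$ tends uniformly to zero, because $u+2\pi iL$ lies in $H$ and has modulus at least $\pi L$. Negative $k$ are symmetric.

**Truncation.** On $G_L$ we have $|e^{-ju/L}|\le e^{\tau j}$. By (6),

$$\tau j\le\delta(L/j)^a\quad(j<p),\qquad \tau j\le\delta(j/L)^a\quad(j>d).$$

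Therefore the terms with $j\notin[p,d]$ contribute at most

$$\frac1L\sum_{j\ge1,\ j\notin[p,d]}(j/L)^{b-1}e^{-j/L},$$

which tends to zero. We conclude that

$$\sup_{u\in G_L}\Big|\frac1L\sum_{j=p}^dw(j/L)e^{-ju/L}-W(u)\Big|\to0.$$

Since $W$ is bounded on $S_\theta\cup\{|u|\le1\}$, normalization gives

$$r(e^{-u/L})-W(u)/W(0)\to0\quad\text{uniformly on }(S_\theta\cap G_L)\cup\{|u|\le1\}.\tag{10}$$

**Invariance.** Every nonzero $z\in\Omega$ equals $e^{-u/L}$ for some $u\in S_\theta\cap G_L$. Thus (9), (10) and Lemma 2 give $r(\Omega)\subset\Omega$ for large $p$. The iterates of $r$ are uniformly bounded on $\Omega$ and tend to zero near $0$. By Vitali's theorem, they tend to zero throughout $\Omega$.

Finally, $-L\log(1-u/L)\to u$ uniformly for $|u|\le1/2$. By (9) and (10), Lemma 2(ii) also applies to $f(u)=r(1-u/L)$ for large $p$. Hence $r(1-x)\in\Omega$ whenever $x\in S_\theta$ and $|x|<1/(2L)$, so these points belong to $\mathcal B$. The matrix statement follows from Lemma 1. ∎

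### 3.2. A family of prescribed order for very wide sectors

Theorem 2 requires a large order when $\theta$ is close to $\pi$. To keep the order fixed, we start from the rational map $\tanh^2s\mapsto\tanh^2(ps)$, which comes from the hyperbolic tangent form of the Padé sign iterations [13]. Put $x=\tanh^2s$ and

$$\zeta_j=-\tan^2\frac{(2j-1)\pi}{2p},\qquad1\le j\le\lfloor p/2\rfloor.$$

Then $\cosh(ps)/\cosh^ps=\sum_j\binom p{2j}x^j=\prod_j(1-x/\zeta_j)$, and hence

$$(1-x)^p=\frac{\prod_j(1-x/\zeta_j)^2}{\cosh^2(ps)}.\tag{11}$$

The second family is

$$R(x)=1-(1-x)^p\prod_{j=1}^{\lfloor p/2\rfloor}\Big(1+\frac{x}{\zeta_j}\big(1+xQ_j(x)\big)\Big)^2,\tag{12}$$

where $Q_j$ is a real polynomial approximating $1/(\zeta_j-x)$.

The next lemma supplies these polynomials by known techniques. Part (i) truncates a Faber series; a closely related estimate appears in [14, Lemma 7.2]. Part (ii) moves the pole by Newton steps, as in the homotopic processes of [15].

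**Lemma 3.** *Let $K\subset\mathbb C$ be compact, connected, symmetric about $\mathbb R$, and not a point. Let $g$ be the Green function, with pole at infinity, of the unbounded component of its complement. Suppose that $\zeta<\min(K\cap\mathbb R)$, $g(\zeta)\ge g_0$, and $g_0,\eta\in(0,1/4]$. Then there is a real polynomial $Q$ with*

$$|1-(\zeta-x)Q(x)|\le\eta\qquad(x\in K).$$

*With absolute implied constants, it can be chosen to satisfy either of the following conditions:*

(i) *its degree is $O\big(g_0^{-1}\log(1/(g_0\eta))\big)$;*

(ii) *it can be evaluated with $O(\log(1/g_0)+\log\log(1/\eta))$ products.*

*Proof.* Let $\Psi(v)=cv+O(1)$, $c>0$, map $|v|>1$ conformally onto that component. By symmetry, $\Psi$ is real on the real axis, and $\zeta=\Psi(v_0)$ with $v_0=-e^{g(\zeta)}$. For $x\in K$, the function $z\mapsto c/(\Psi(1/z)-x)$ satisfies the hypothesis of Theorem 1(d). Therefore

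$$\frac{|v|-1}{|v|+1}\le|\kappa(v,x)|\le\frac{|v|+1}{|v|-1},\qquad\kappa(v,x):=\frac{v\Psi'(v)}{\Psi(v)-x}.\tag{13}$$

(i) Expand $\kappa(v,x)=\sum_{n\ge0}F_n(x)v^{-n}$, where $F_n$ is a real polynomial of degree $n$. Cauchy's estimate on $|v|=e^{g_0/2}$ gives $|F_n|\le Cg_0^{-1}e^{ng_0/2}$ on $K$. For

$$Q(x)=\frac1{v_0\Psi'(v_0)}\sum_{n<N}F_n(x)v_0^{-n},$$

we obtain

$$|1-(\zeta-x)Q(x)|=\Big|\frac{\sum_{n\ge N}F_n(x)v_0^{-n}}{\kappa(v_0,x)}\Big|\le C'g_0^{-3}e^{-Ng_0/2}.$$

This gives the stated degree.

(ii) By Theorem 1(d), there is an absolute $t_*>1$ such that, for $t\ge t_*$, the constant $Q=-1/(ct)$ satisfies

$$|1-(\Psi(-t)-x)Q(x)|\le1/4\qquad(x\in K).\tag{14}$$

Start at $t=\max(t_*,|v_0|)$. Given (14), put $t'=\max(|v_0|,1+(t-1)e^{-1/12})$. By (13), the logarithmic derivative of $\Psi(-t)-x$ in $t$ has modulus at most $2/(t-1)$. Hence

$$\Big|\frac{\Psi(-t')-x}{\Psi(-t)-x}-1\Big|\le e^{1/6}-1<\frac15.$$

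The residual of $Q$ at $t'$ is therefore at most $\frac14+\frac54\cdot\frac15=\frac12$. Replacing $Q$ by $Q\,(2-(\Psi(-t')-x)Q)$ squares this residual and restores (14), at the cost of two products. Since $|v_0|-1\ge g_0$, we reach $t=|v_0|$ in $O(\log(1/g_0))$ steps. A further $O(\log\log(1/\eta))$ Newton steps finish the construction. ∎

**Theorem 3.** *Let $p\ge2$ and $0<\varepsilon\le1/4$. There is a scheme (12) of order $p$ whose basin contains $\{x\in S_{\pi-\varepsilon}:|x|\le\varepsilon^2\}$. With an absolute constant $C$, it can be chosen either with degree at most $C\varepsilon^{-2}p^{\pi/\varepsilon+14}$, or with at most $C\varepsilon^{-1}p\log p$ matrix products per step.*

*Proof.* Put $\gamma=\varepsilon-2\varepsilon^2\ge\varepsilon/2$, and define

$$V=S_{(\pi-\gamma)/2},\qquad K=\{0,1\}\cup\{\tanh^2s:s\in V\}.$$

The set $K$ is compact, connected and symmetric about $\mathbb R$. Let $g$ be its Green function, as in Lemma 3.

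**The Green function at the poles.** Consider the rhombus

$$\Delta=\{\xi+iy:|\xi|<\tan(\gamma/2)\min(y,\pi-y)\}.$$

The equality $\tanh^2s=\tanh^2s'$ holds exactly when $s'\in\pm s+i\pi\mathbb Z$. For $s\in\Delta$, none of these points lies in $V\cup\{0\}$. Moreover, $\tanh^2$ omits the value $1$ and has a double pole at $i\pi/2$. It therefore maps $\Delta$ into the unbounded component of the complement of $K$. In particular, $\min(K\cap\mathbb R)=0$.

Let $\varrho=\pi/(2\cos(\gamma/2))$. The sector

$$\Delta_1=\{s:0<|s|<\varrho,\ |\arg s-\pi/2|<\gamma/2\}$$

lies in $\Delta$, since its points satisfy

$$|\xi|+y\tan(\gamma/2)<\frac{\varrho\sin\gamma}{\cos(\gamma/2)}=\pi\tan(\gamma/2).$$

By the maximum principle, $g(\tanh^2s)$ is at least twice the Green function of $\Delta_1$ with pole at $i\pi/2$.

The map $\omega=(s/(i\varrho))^{\pi/\gamma}$ takes $\Delta_1$ onto the right half of the unit disc. It takes the pole to $\omega_0=(\cos(\gamma/2))^{\pi/\gamma}\le e^{-\pi\gamma/8}$. For $0<\omega<\omega_0$, the Green function of the half-disc equals

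$$2\operatorname{artanh}\frac\omega{\omega_0}-2\operatorname{artanh}(\omega\omega_0)\ge2(1-\omega_0^2)\frac\omega{\omega_0}\ge\gamma\frac\omega{\omega_0}.$$

Now $\zeta_j=\tanh^2(iy)$ with $\pi/(2p)\le y<\pi/2$. Since $\pi/\gamma\le\pi/\varepsilon+4\pi$, we get

$$g(\zeta_j)\ge2\gamma p^{-\pi/\gamma}\ge g_0:=\varepsilon p^{-\pi/\varepsilon-4\pi}.$$

**Degree and cost.** Choose each $Q_j$ by Lemma 3, with $\eta=10^{-6}\varepsilon^7p^{-5}$. Part (i) gives

$$\deg R=O(\varepsilon^{-2}p^{\pi/\varepsilon+4\pi+1}\log p),$$

which suffices because $4\pi+1<14$. With part (ii), each $Q_j$ costs $O(\varepsilon^{-1}\log p)$ products. Every factor in (12) has the form $1+xq(x)$, and

$$(1+xq_1)(1+xq_2)=1+x(q_1+q_2+xq_1q_2).$$

Thus $R(0)=0$, and $P(x)=R(x)/x$ is obtained with $O(p)$ further products and no division.

**One iteration.** Let $s\in V$, $x=\tanh^2s$ and $\mu=\min(1,|s|)$. By (11) and (12),

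$$1-R(x)=\frac{h(x)^2}{\cosh^2(ps)},\qquad h(x)=\prod_j\Big(1-\frac{x^2}{\zeta_j^2}\big(1-(\zeta_j-x)Q_j(x)\big)\Big).\tag{15}$$

We have $\operatorname{Re}s\ge|s|\sin(\gamma/2)\ge\varepsilon|s|/6$. Use $|\tanh s|\le\tan|s|$ for $|s|\le1$, and $|\tanh s|\le\coth\operatorname{Re}s$ otherwise. This gives $|\tanh s|\le7\mu/\varepsilon$. As $|\zeta_j|\ge p^{-2}$, each factor of $h$ differs from $1$ by at most $\varepsilon^3\mu^4/(400p)$. Therefore

$$|\log h(x)|\le\varepsilon^3\mu^4/400.\tag{16}$$

Letting $s\to+\infty$ shows that $h(1)\ne0$, so the order is exactly $p$.

The function $\log\cosh$ is univalent on the right half-plane, because its derivative has positive real part there. That half-plane contains the disc of center $ps$ and radius $\varepsilon^2\mu^2/8$. By Theorem 1(d), the image of this disc contains a disc about $\log\cosh(ps)$ of radius

$$\frac{\varepsilon^2\mu^2}{32}|\tanh(ps)|\ge\frac{\varepsilon^2\mu^2}{32}\tanh\frac{\varepsilon\mu}{3}\ge\frac{\varepsilon^3\mu^3}{128}.$$

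By (16), we can solve $\log\cosh s'=\log\cosh(ps)-\log h(x)$ in the first disc. Then (15) gives

$$R(\tanh^2s)=\tanh^2s',\qquad\Big|\frac{s'}{ps}-1\Big|\le\frac{\varepsilon^2}{16}\min\big(|s|,|s|^{-1}\big).$$

In particular,

$$|s'|\ge\frac32|s|,\qquad|\arg(s'/s)|\le\frac{\varepsilon^2}{12}\min\big(|s|,|s|^{-1}\big).\tag{17}$$

**The whole orbit.** Let $x_0\in S_{\pi-\varepsilon}$ with $|x_0|\le\varepsilon^2$, and put

$$s_0=\operatorname{artanh}\sqrt{x_0}=\sqrt{x_0}\,(1+x_0/3+x_0^2/5+\cdots).$$

Then $|\arg s_0|\le(\pi-\varepsilon)/2+\varepsilon^2/2$. Define $s_{n+1}=s_n'$ as long as $s_n\in V$. By (17), the sum of $\min(|s_n|,|s_n|^{-1})$ is at most $6$, so the argument changes by at most $\varepsilon^2/2$ in total. Hence

$$|\arg s_n|\le(\pi-\varepsilon)/2+\varepsilon^2=(\pi-\gamma)/2,$$

and the sequence never leaves $V$. Consequently $\operatorname{Re}s_n\to\infty$ and $R^n(x_0)=\tanh^2s_n\to1$. ∎

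## 4. Dynamical analysis at the strange fixed point

### 4.1. The order barrier

Every operator $R$ fixes $x=0$, which is called a strange fixed point in [5]. Near this point, the order limits the width of a sector of convergence, and the degree forces a gap after each such sector.

**Theorem 4.** *Consider a scheme of order $p$, degree $d$ and multiplier $\lambda$.*

(i) *Its admissible directions are contained in a closed subset of $\mathbb R/2\pi\mathbb Z$ of measure at most $2\pi\log d/\log(pd)$.*

(ii) *If it covers $S_\theta$, then*

$$p^{2\theta/\pi}\le|\lambda|\le d^{2-2\theta/\pi}.$$

*In particular, $d\ge p^{\theta/(\pi-\theta)}$.*

*Proof.* For (ii), choose increasing finite sets $F_n$ whose union is dense in $S_\theta$, and numbers $\alpha_n$ with $\alpha_nF_n\subset\mathcal B$. Since $\mathcal B$ is bounded and omits $0$, we have $0\ne\alpha_n\to0$. We may assume that $\alpha_n/|\alpha_n|$ converges.

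If $|\lambda|<1$, a neighborhood of $0$ misses $\mathcal B$, so no direction is admissible and no sector is covered. If $\lambda=\pm1$, Theorem 1(b) leaves only finitely many admissible directions. It also excludes covering, since we can choose $x\in\bigcup F_n$ for which the limiting direction of $\alpha_nx$ is not exceptional.

Thus let $|\lambda|>1$. Replacing $R$ by $R^2$ preserves $\mathcal B$ and squares $p$, $d$ and $\lambda$. The assertions are unchanged, so we assume $\lambda>1$. Take $\Phi$ from Theorem 1(a), and put

$$\rho=\frac{\log d}{\log\lambda},\qquad\sigma=\frac{\log p}{\log\lambda}.$$

Iterating the functional equation gives

$$\log|\Phi(u)|\le C(1+|u|^\rho).\tag{18}$$

Define the $2\pi$-periodic sets

$$U=\{\varphi:\Phi(te^{i\varphi})\in\mathcal B\text{ for all }t>0\},\qquad T=\{\varphi:\Phi(te^{i\varphi})\in\overline{\mathcal B}\text{ for all }t>0\}.$$

The set $T$ is closed. The set $U\subset T$ is open, because it suffices to test $1\le t\le\lambda$. For $\varphi$ in a compact subset of $U$, convergence of order $p$ gives

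$$|1-\Phi(te^{i\varphi})|\le Ce^{-ct^\sigma}.\tag{19}$$

To a closed interval with midpoint $\varphi_0$ and length $\ell>0$, associate the function

$$f(v)=1-\Phi(e^{i\varphi_0}v^{\ell/\pi}),\qquad\operatorname{Re}v\ge0.$$

**Components of $U$ have length at most $\pi/\sigma$.** Otherwise, $U$ contains a closed interval with $\ell\sigma/\pi>1$. By (19), $f(v)e^{Mv}$ is bounded for every $M>0$. Theorem 1(c) bounds it by $\sup|f|$, independently of $M$. Letting $M\to\infty$ gives $f\equiv0$, which contradicts $f(0)=1$.

**Gaps have length at least $\pi/\rho$.** We first show that

$$\varphi_1<\varphi_2<\varphi_3\text{ in }T,\quad\varphi_3-\varphi_1<\pi/\rho\quad\Longrightarrow\quad(\varphi_1,\varphi_3)\subset U.\tag{20}$$

By (18), Theorem 1(c) applies to the function associated with $[\varphi_1,\varphi_3]$. Hence $\Phi$ is bounded on the sector $Z=\{te^{i\varphi}:t>0,\ \varphi_1<\varphi<\varphi_3\}$. The domain $\Phi(Z)$ is therefore bounded and invariant under $R$. It meets $\overline{\mathcal B}$, because $\varphi_2\in T$, so it meets $\mathcal B$ in a nonempty open set. Vitali's theorem gives $\Phi(Z)\subset\mathcal B$, proving (20).

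If $\varphi$ is the right endpoint of a component of $U$, then $[\varphi,\varphi+\pi/\rho)$ misses $U$. Otherwise, (20), applied to a point of $U$ in that interval and two points just to the left of $\varphi$, would give $\varphi\in U$.

**Conclusion.** If $U$ has $\nu$ components per period, its measure per period satisfies

$$|U|\le\nu\pi/\sigma,\qquad2\pi-|U|\ge\nu\pi/\rho.$$

By (20), $T\setminus U$ has finitely many points per period. Thus

$$|T|=|U|\le\frac{2\pi\rho}{\rho+\sigma}=\frac{2\pi\log d}{\log(pd)}.$$

Every admissible direction belongs to $T$, because $\Phi(te^{i\varphi})=\lim R^n(te^{i\varphi}/\lambda^n)$. This proves (i).

For (ii), write $\alpha_n=c_n\lambda^{-k_n}$ with $1\le|c_n|<\lambda$ and integers $k_n\to\infty$. Along a subsequence, $c_n\to c\ne0$. For $x\in\bigcup F_n$,

$$\Phi(cx)=\lim R^{k_n}(\alpha_nx)\in\overline{\mathcal B}.$$

By density, $T$ contains an interval of length $2\theta$. Its interior lies in $U$, by (20). Hence $2\theta\le\pi/\sigma$ and $2\pi-2\theta\ge\pi/\rho$, which are the two stated inequalities. ∎

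### 4.2. Optimal degree, angle and cost

**Theorem 5.**

(i) *For each $\theta\in(\pi/2,\pi)$, there is $C_\theta$ such that (4) holds for all $p\ge2$. The same bounds hold if only positive schemes are allowed.*

(ii) *Formula (5) holds uniformly in $2\le p\le d$.*

(iii) *If a scheme covers $S_\theta$ and each step uses $m$ matrix products, besides linear combinations with constant coefficients, then $p^{1/m}\le2^{\pi/\theta-1}$. For fixed $p$, the least possible $m$ is $\Theta(1/(\pi-\theta))$ as $\theta\to\pi$.*

*Proof.* (i) Combine Theorems 2 and 4. For $p<p_0$, use the scheme of order $p_0$.

(ii) Put $q=\log p/\log d\in(0,1]$. Theorem 4 gives $\pi-\theta^*\ge\pi q/(1+q)$. For the reverse asymptotic inequality, it suffices to consider sequences with $d\to\infty$ and $q\to q_0\in[0,1]$.

If $q_0=1$, use the hyperpower method of order $p$. Its basin is $|x-1|<1$, so it covers every $S_\theta$ with $\theta<\pi/2$.

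If $0<q_0<1$, fix any $\theta$ with $\pi/2<\theta<\pi/(1+q_0)$. Then $q_0\theta/(\pi-\theta)<1$, so (i) eventually gives $D(p,\theta)\le d$.

If $q_0=0$, fix $t>0$ and apply Theorem 3 with $\varepsilon=(1+t)\pi q$. The logarithm of the resulting degree is at most

$$\frac{\log d}{1+t}+14q\log d+2\log\log d+O(1),$$

which is eventually less than $\log d$. As $t$ is arbitrary, (5) follows.

(iii) A product at most doubles the degree in $X_n$, so $d\le2^m$. Theorem 4 gives $m\ge\frac{\theta}{\pi-\theta}\log_2p$. Theorem 3 gives the matching upper bound for fixed $p$. ∎

## 5. Application to the Heun-type family

**Proposition 1.** *For $\beta\in[25/16,5/2]$, the basin of $BR(\beta)$ contains all sufficiently small points of some $S_\theta$ with $\theta>\pi/2$. No scheme of degree at most eight and order at least four covers a sector with $\theta>3\pi/5$. In particular, no $BR(\beta)$ with $\beta\in\mathbb R$ does.*

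*Proof.* The upper bound follows from Theorem 4, since $\log8/\log32=3/5$.

In the stated range, $r_\beta=\sum a_jz^j$ has nonnegative coefficients with sum one, and $a_5,a_6>0$. Hence $\lambda=\sum ja_j>1$, and the Cauchy–Schwarz inequality gives

$$r_\beta''(1)=\sum j^2a_j-\lambda>\lambda^2-\lambda.$$

Write $1-\Phi(u)=1-u+cu^2/2+O(u^3)$. The functional equation yields $c=r_\beta''(1)/(\lambda^2-\lambda)>1$. Therefore

$$|1-\Phi(u)|^2=1-2\operatorname{Re}u+2c(\operatorname{Re}u)^2-(c-1)|u|^2+O(|u|^3)<1$$

for small $u\ne0$ with $\operatorname{Re}u\ge0$. The basin of a positive scheme contains $|x-1|<1$. Thus $[-\pi/2,\pi/2]$ lies in the open set $U$ from the proof of Theorem 4. Since $\Phi(u)=u+O(u^2)$, the claim follows. ∎

One can try to avoid the barrier by increasing $l$. If convergence is required for all small $\alpha>0$, the necessary power can be exponential in the size of the matrix.

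**Proposition 2.** *For every scheme and every $N\ge1$, there is a matrix $A=\operatorname{diag}(e^{i\varphi_1},\dots,e^{i\varphi_N},0)$ with the following property. For each integer*

$$1\le l<\Big(\frac{\log(pd)}{\log d}\Big)^N,$$

*there are arbitrarily small $\alpha>0$ for which (1)–(2) does not converge to $A^D$. For $BR(\beta)$, this range includes $1\le l<(5/3)^N$.*

*Proof.* Choose the $\varphi_j$ independently and uniformly. For each $l$, the angles $(l+1)\varphi_j$ are also independent and uniform. They all belong to the closed set of Theorem 4(i) with probability at most $(\log d/\log(pd))^N$. The sum of these probabilities over the stated range is less than one. Hence some choice has an inadmissible direction for every such $l$, and Lemma 1 applies. ∎

**Example 1.** Let $A=\operatorname{diag}(1,i,0)$ and $l=1$, so that the nonzero eigenvalues of $A^2$ are $\pm1$. Every hyperpower method fails for every $\alpha\in\mathbb C$. For $\beta\in[25/16,5/2]$, Proposition 1 shows that $BR(\beta)$ converges to $A^D$ from $X_0=itA$ for all small $t>0$.

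The same members fail for every real $\alpha\ne0$. Indeed, one residual eigenvalue is $1+|\alpha|$, and $r_\beta(z)\ge z^4$ for $z>1$. Thus the Drazin convergence statement [5, Theorem 5] needs a spectral condition on $X_0$. Lemma 1 gives the exact condition for (2).

**Example 2.** Table 1 lists the bounds of Theorems 4 and 5 for several angles. For $\theta=135^\circ$, the optimal growth $d\asymp p^3$ is attained by (6) with

$$w(y)=y^{1/3}\exp\big(-y-\delta(y^2+y^{-2})\big).$$

A scheme that covers a sector with $\theta>120^\circ$ has a smaller efficiency index than the value $\sqrt2$ of the Newton–Schulz method.

**Table 1.** Necessary conditions for covering $S_\theta$.

| $\theta$ | Degree at order $p$ | Degree at order four | Efficiency index |
|---|---|---|---|
| $108^\circ$ | $\ge p^{3/2}$ | $\ge8$ | $\le2^{2/3}$ |
| $120^\circ$ | $\ge p^2$ | $\ge16$ | $\le2^{1/2}$ |
| $135^\circ$ | $\ge p^3$ | $\ge64$ | $\le2^{1/3}$ |
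| $150^\circ$ | $\ge p^5$ | $\ge1024$ | $\le2^{1/5}$ |
| $170^\circ$ | $\ge p^{17}$ | $\ge2^{34}$ | $\le2^{1/17}$ |

## 6. Conclusions

For a fixed real polynomial scheme started from a multiple of a power of $A$, order and spectral range compete for the available degree. For each $\theta\in(\pi/2,\pi)$, covering $S_\theta$ with order $p$ requires degree $p^{\theta/(\pi-\theta)}$, and positive schemes attain this up to a constant factor. A second family shows that the resulting bound on the angle is also asymptotically sharp for fixed order.

The positive members of the Heun-type family improve on the half-plane of the hyperpower methods. No change of parameter or weight function that keeps degree at most eight and order at least four can take them beyond $108^\circ$. We have not determined the best constant $C_\theta$, the exact value of $\theta^*(4,8)$, or the behavior of the new schemes in floating-point arithmetic.

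## References

[1] A. Ben-Israel and T. N. E. Greville, *Generalized Inverses: Theory and Applications*, 2nd ed., Springer, 2003.

[2] G. Schulz, "Iterative Berechnung der reziproken Matrix," *Z. Angew. Math. Mech.*, vol. 13, pp. 57–59, 1933.

[3] P. Sao, "Fast evaluation of truncated Neumann series by low-product radix kernels," arXiv:2602.11843, 2026.

[4] X. Li and Y. Wei, "Iterative methods for the Drazin inverse of a matrix with a complex spectrum," *Appl. Math. Comput.*, vol. 147, pp. 855–862, 2004.

[5] A. Cordero, B. Rani and J. R. Torregrosa, "A higher order family of iterative methods for approximating inverse and generalized inverse matrices," arXiv:2610.07064, 2026.

[6] Ch. Pommerenke, "On conformal mapping and iteration of rational functions," *Complex Variables Theory Appl.*, vol. 5, pp. 117–126, 1986.

[7] G. M. Levin, "On Pommerenke's inequality for the eigenvalues of fixed points," *Colloq. Math.*, vol. 62, pp. 167–177, 1991.

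[8] C. L. Petersen, "On the Pommerenke–Levin–Yoccoz inequality," *Ergodic Theory Dynam. Systems*, vol. 13, pp. 785–806, 1993.

[9] A. A. Kutsenko, "Left-tail expansions for Schröder branching processes with explicit convergence rates," arXiv:2608.09419, 2026.

[10] K. A. Lindsey, "Shapes of polynomial Julia sets," *Ergodic Theory Dynam. Systems*, vol. 35, pp. 1913–1924, 2015.

[11] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.

[12] P. L. Duren, *Univalent Functions*, Springer, 1983.

[13] C. S. Kenney and A. J. Laub, "A hyperbolic tangent identity and the geometry of Padé sign function iterations," *Numer. Algorithms*, vol. 7, pp. 111–128, 1994.

[14] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

[15] V. Y. Pan, M. Kunin, R. E. Rosholt and H. Kodal, "Homotopic residual correction processes," *Math. Comp.*, vol. 75, pp. 345–368, 2006.
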